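\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\TT}{\mathcal T}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\eff}{\operatorname{eff}}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{$D$-optimal designs for enzyme kinetic models with many substrates and inhibitors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study enzyme kinetic models with any number of substrates and inhibitors, in which the reciprocal velocity is a hierarchical multilinear polynomial. Each term of the polynomial determines one experimental condition by a simple rule: the concentrations in that term are set so that returning any one of them to its most favourable level doubles the velocity. We prove that the resulting design is the unique locally $D$-optimal design, for all positive parameter values, in every model with at most three factors and in every model with at most pairwise interactions, on any design space containing its support. For models specified by a graph of compatible factors the answer is sharp: the rule is optimal for all parameter values if and only if no term involves more than three factors. In an arbitrary hierarchical model with $m$ parameters its $D$-efficiency is at least $m^{-0.055}$, and a loss of polynomial order does occur.
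\end{abstract}

\section{Introduction}\label{sec1}

In the Michaelis-Menten model the reciprocal of the velocity $\eta$ is linear in the reciprocal of the substrate concentration $S$,
\[
\frac1\eta=\frac1V+\frac{K_m}{V}\cdot\frac1S .
\]
Many more complicated reactions have a similar description. Each further substrate contributes a variable $1/S_i$, each inhibitor contributes its concentration $I_j$, and $1/\eta$ is a polynomial of degree one in each variable. Examples are the mixed inhibition model, models with several inhibitors [see \cite{segel}] and the general rate equations for two and three substrates [see \cite{dal57,dal69}]. In statistics such models are known as inverse polynomials [see \cite{nelder}].

Explicit optimal designs are available mainly for one or two factors. \cite{bog} gave closed forms for $D$-optimal designs in three- and four-parameter models with one substrate and one inhibitor. \cite{sdkm} transformed the non-competitive model into an incomplete response surface model. This gave a complete proof of $D$-optimality in that model, as well as designs for its individual parameters. They point out that knowledge about the structure of optimal designs for inhibition models is largely empirical. For inverse polynomials in one and two variables we refer to \cite{dk} and \cite{mp}. For nonlinear models with more factors there are results on admissibility [see \cite{dly}] and numerical methods [see \cite{huang}]. The closest explicit results known to us concern Poisson regression. There \cite{freise} solve the two-factor problem with a synergetic interaction, and treat more factors on the full orthant when the interaction parameters vanish.

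In this paper we show that one rule generates optimal or efficient designs for all hierarchical kinetic models, whatever the number of factors and the strength of the interactions. The rule assigns one point to each term of the model, and we call the result the \emph{half-velocity design}. It is $D$-optimal for all parameter values in a large class of models of order at most three (Theorem \ref{thm1}), and in no model containing an interaction of four factors (Theorem \ref{thm2}). In every model its efficiency is bounded below independently of the parameters (Theorem \ref{thm3}). All results require a design space large enough to contain the design. On general rectangles optimal designs for inhibition models need not be minimally supported [see \cite{chen}].

Several ideas come from earlier work. Our coordinates extend those of \cite{sdkm}, and for one substrate and one inhibitor the design is due to \cite{bog}. Designs with one point for each term appear in \cite{kiefer61} and \cite{freise}. We also adapt a convexity argument of \cite{ms} and the induction for capacities of \cite{gurvits}.

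Section \ref{sec2} introduces the models. In Section \ref{sec3} we construct the design and state when it is optimal, and Section \ref{sec4} treats its efficiency. The theorems are proved in the appendix in Section \ref{sec5}.

\section{A general kinetic model}\label{sec2}

Consider $k$ factors. For a substrate with concentration $0<S_i\le S_{i,\max}$ put $z_i=1/S_i$ and $z_i^0=1/S_{i,\max}$. For an inhibitor with concentration $I_i\ge I_{i,\min}$ put $z_i=I_i$ and $z_i^0=I_{i,\min}$. Let $\HH$ be a family of $m$ subsets of $\{1,\dots,k\}$ which contains all singletons and is \emph{hierarchical}, that is, closed under taking subsets. With $z^F=\prod_{i\in F}z_i$ the regression function is
\begin{equation}\label{model}
\eta(z,\theta)=\Big(\sum_{F\in\HH}\theta_Fz^F\Big)^{-1}.
\end{equation}
Observations are independent and normally distributed with mean $\eta$ and constant variance.

The \emph{order} of the model is the largest size of a set in $\HH$. The model is \emph{complete} if $\HH$ contains all subsets. It is \emph{graphical} if a set belongs to $\HH$ as soon as all its pairs do, which is the case when terms are absent only because certain pairs of factors exclude each other. The three-parameter non-competitive model is not of the form \eqref{model}. It is the submodel of the complete two-factor model in which the polynomial factorises.

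The velocity is largest at $z^0$, and we use the variable $t=z-z^0\in\TT=[0,\infty)^k$. Since $\HH$ is hierarchical,
\[
\frac1\eta=P(t)=\sum_{F\in\HH}a_Ft^F ,
\]
where $a$ is an invertible linear function of $\theta$. We assume throughout that all $a_F$ are positive, which holds in particular if all $\theta_F$ are positive. A design $\xi$ is a probability measure on $\TT$ with finite support, and its information matrix for $a$ is
\[
M(\xi,a)=\int_\TT f(t)f^T(t)\,d\xi(t),\qquad f(t)=\Big(\frac{t^F}{P(t)^2}\Big)_{F\in\HH}.
\]
A design is (locally) $D$-optimal if it maximises $\det M(\xi,a)$ [see \cite{chernoff}], and
\[
\eff(\xi)=\Big(\frac{\det M(\xi,a)}{\sup_{\xi'}\det M(\xi',a)}\Big)^{1/m}
\]
is its $D$-efficiency. Neither notion changes if $a$ is replaced by $\theta$ or by the usual kinetic constants. Note that $f(t)\to0$ as $\|t\|\to\infty$.

\section{Velocity coordinates and $D$-optimal designs}\label{sec3}

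\subsection{The half-velocity design}\label{sec31}

Define
\[
p_A(t)=\frac{a_At^A}{P(t)}\quad(A\in\HH),\qquad
\mu_i(t)=\sum_{A\ni i}p_A(t)=\frac{t_i}{P}\,\frac{\partial P}{\partial t_i}.
\]
Then $p(t)$ is a probability vector, and $1-\mu_i(t)$ is the velocity at $t$ divided by the velocity after $t_i$ has been reset to $0$. In the non-competitive model these ratios are the coordinates $x/x_{\max}$ and $y/y_{\max}$ of \cite{sdkm}.

\begin{lemma}\label{nodes}
For each $F\in\HH$ there is exactly one point $\tau_F\in\TT$ with $\mu_i(\tau_F)=1/2$ for $i\in F$ and $\mu_i(\tau_F)=0$ for $i\notin F$. It is the unique maximiser of $t^F/P(t)^2$.
\end{lemma}

\begin{proof}
As $P$ is strictly increasing in each variable, a maximiser has $t_i=0$ for $i\notin F$. Put $t_i=e^{h_i}$ for $i\in F$. The function $\log P-\frac12\sum_{i\in F}h_i$ is strictly convex. It tends to infinity with $\|h\|$, because $P$ is at least a positive multiple of $\prod_{i\in F}(1+t_i)$. Its partial derivatives are $\mu_i-\frac12$.
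\end{proof}

The \emph{half-velocity design} $\xi^*$ has mass $1/m$ at each point $\tau_F$. In the coordinates $\mu$ it is an incomplete factorial design with levels $0$ and $1/2$, which does not depend on the parameters.

In the coordinates $t$ we have $\tau_\emptyset=0$, and the non-zero coordinates for singletons and pairs are
\begin{equation}\label{explicit}
\tau_{\{i\},i}=\frac{a_\emptyset}{a_i},\qquad
\tau_{\{i,j\},i}=\sqrt{\frac{a_\emptyset a_j}{a_ia_{ij}}}.
\end{equation}
For a triple, say $\{1,2,3\}$, one scalar equation has to be solved. Put $b_A=a_At^A/\sqrt{t_1t_2t_3}$ and take complements within the triple. The conditions $\mu_i=1/2$ say that $b_A-b_{A^c}$ has the same value $2x$ for the four sets $A$ of even size. For these sets $b_A=x+\sqrt{x^2+a_Aa_{A^c}}$, where $x$ is the unique root of the monotone equation $\prod_{|A|\text{ even}}b_A=\prod_{|A|\text{ even}}a_A$. The point is then given by $t_it_j=a_\emptyset b_{ij}/(a_{ij}b_\emptyset)$.

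Let $\varphi_F(t)$ be the multiple of $t^F/P(t)^2$ with $\varphi_F(\tau_F)=1$. Since $\varphi_F(\tau_G)=0$ unless $F\subset G$, the matrix $(\varphi_F(\tau_G))$ is triangular with unit diagonal. Hence there are unique linear combinations $L_F$ of the regression functions with $L_F(\tau_G)=\delta_{FG}$, and $L_F$ involves only the $\varphi_G$ with $G\supset F$. Put $L=(L_F)_{F\in\HH}$. By the equivalence theorem of \cite{kw}, the design $\xi^*$ is $D$-optimal if and only if
\begin{equation}\label{equiv}
\|L(t)\|^2=\sum_{F\in\HH}L_F(t)^2\le1\qquad\text{for all }t\in\TT .
\end{equation}
If equality holds only at the points $\tau_F$, then $\xi^*$ is the only $D$-optimal design. Two properties follow directly from the construction.
\begin{itemize}
\item[(R)] If the coordinates outside a set $J$ vanish, then $L_F=0$ for $F\not\subset J$. The other components form the vector $L$ of the model with the terms $\{F\in\HH:F\subset J\}$.
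\item[(P)] If $P$ is the product of two such polynomials in disjoint sets of variables, and $\HH$ consists of all unions of their terms, then $\xi^*$ is the product of the two half-velocity designs. The vector $L$ is the Kronecker product of the two corresponding vectors.
\end{itemize}

\subsection{$D$-optimality}\label{sec32}

\begin{theorem}\label{thm1}
Assume that no triple in $\HH$ is contained in a set of four factors all of whose pairs belong to $\HH$. Then for every positive vector $a$ the half-velocity design is the unique $D$-optimal design on $\TT$.
\end{theorem}

The assumption holds for every model with at most three factors, in particular for the eight-parameter model with three substrates, or with two substrates and an inhibitor. It also holds for every model of order two, with any number of factors and any set of interactions. The next result shows that order three is the limit.

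\begin{theorem}\label{thm2}
If the model has order at least four, there is a non-empty open set of positive vectors $\theta$ for which the half-velocity design is not $D$-optimal on $\TT$.
\end{theorem}

\begin{corollary}\label{cor1}
In a graphical model the half-velocity design is $D$-optimal for all positive parameter values if and only if the order is at most three.
\end{corollary}

\begin{proof}
In a graphical model of order at most three there are no four factors all of whose pairs belong to $\HH$. Now apply Theorems \ref{thm1} and \ref{thm2}.
\end{proof}

Optimality on $\TT$ implies optimality on every subset containing the points $\tau_F$. The equation $\mu_i=1/2$ gives $\tau_{F,i}\le\max\{a_{G\setminus\{i\}}/a_G: i\in G\subset F\}$, so it suffices that each $t_i$ may reach these values. We illustrate the return to the original concentrations for mutually exclusive inhibitors.

\begin{corollary}\label{cor2}
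Consider the model
\[
\eta=\frac{VS}{K_m\big(1+\sum_{j=1}^nI_j/K_{c,j}\big)+S\big(1+\sum_{j=1}^nI_j/K_{u,j}\big)},
\qquad 0<S\le S_{\max},\ I_j\ge0,
\]
and put $\gamma=K_m/S_{\max}$ and $K_j=(1+\gamma)/(K_{u,j}^{-1}+\gamma K_{c,j}^{-1})$. The unique $D$-optimal design has equal masses at $2n+2$ points. Two of them use no inhibitor, with $S=S_{\max}$ and $S=K_m/(1+2\gamma)$. For each $j$, two points use only the $j$th inhibitor, with $(S,I_j)$ equal to
\[
(S_{\max},K_j)\qquad\text{and}\qquad
\Big(\frac{K_m}{\gamma+(1+\gamma)\sqrt{K_{c,j}/K_j}},\ \sqrt{K_jK_{c,j}}\Big).
\]
\end{corollary}

\begin{proof}
The model has order two. Up to the factor $1/V$ its coefficients are $a_\emptyset=1+\gamma$, $a_S=K_m$, $a_j=(1+\gamma)/K_j$ and $a_{Sj}=K_m/K_{c,j}$. Apply Theorem \ref{thm1} and \eqref{explicit}.
\end{proof}

\section{Efficiency in models of arbitrary order}\label{sec4}

Although the half-velocity design can fail to be optimal in models of higher order, the loss is moderate for any realistic number of parameters.

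\begin{theorem}\label{thm3}
\begin{enumerate}
\item[(1)] Let $\omega=0.9267$, and let $\bar r=m^{-1}\sum_{F\in\HH}|F|$ be the mean number of factors in a term. For every hierarchical model and every positive vector $a$,
\[
\eff(\xi^*)\ \ge\ \omega^{\bar r}\ \ge\ m^{-0.055}.
\]
\item[(2)] There is a constant $\nu>0$ such that, for every $n\ge1$, the complete model with $4n$ factors has a positive vector $a$ with $\eff(\xi^*)\le m^{-\nu}$.
\end{enumerate}
\end{theorem}

Thus the efficiency exceeds $85\%$ in the complete four-factor model and $77\%$ in every model with at most $100$ parameters.

Theorems \ref{thm1} and \ref{thm2} leave one class undecided, namely the non-graphical models of order three which violate the assumption of Theorem \ref{thm1}. We do not know whether $\xi^*$ is always optimal there. By Theorem \ref{thm3} its efficiency exceeds $79\%$ for any number of factors.

\section{Appendix: Proofs}\label{sec5}

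We write $0$ for the index $\emptyset$, $ij$ for $\{i,j\}$ and $x^\pm=\max\{\pm x,0\}$. Since $L$ vanishes at infinity, the maximum $\Gamma=\max_\TT\|L\|^2\ge1$ is attained. To prove Theorem \ref{thm1} we show that every maximiser is one of the points $\tau_F$. The main case is the complete three-factor model, where we combine the first order condition with two estimates. Lemma \ref{far} excludes maximisers at which some $\mu_i$ is much smaller than $1/2$. Lemma \ref{near} then excludes all remaining interior points except $\tau_{123}$.

\subsection{Preliminaries}

For a non-negative vector $p=(p_A)_{A\in\HH}$ define $c_{ij}=\sqrt{p_0p_ip_jp_{ij}}$ and
\begin{align*}
\Lambda_{ij}(p)&=4\big(\sqrt{p_0p_{ij}}+\sqrt{p_ip_j}\big)^2,\qquad
\Lambda_i(p)=4p_0p_i-4\sum_jc_{ij},\\
\Lambda_0(p)&=p_0\Big(p_0-\sum_{A\ne\emptyset}p_A\Big)+2\sum_{i<j}c_{ij},
\end{align*}
where only pairs in $\HH$ occur. Each $\Lambda_F(p(t))$ is a linear combination of the regression functions. The non-zero entries of $p(t)$ are $p_0=1$ at $\tau_0$, and $p_0=p_i=1/2$ at $\tau_i$. At $\tau_{ij}$ they satisfy $p_0=p_{ij}$, $p_i=p_j$ and $p_0+p_i=1/2$. Substitution gives $\Lambda_F(p(\tau_G))=\delta_{FG}$ for $|F|,|G|\le2$. Therefore
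\begin{equation}\label{Ltwo}
L_F(t)=\Lambda_F(p(t))\qquad\text{in models of order at most two.}
\end{equation}
In the complete three-factor model we put $\kappa=\varphi_{123}(t)$ and $\lambda=p(\tau_{123})$, and obtain
\begin{equation}\label{Lthree}
L_{123}(t)=\kappa,\qquad L_F(t)=\Lambda_F(p(t))-\kappa\Lambda_F(\lambda)\quad(|F|\le2).
\end{equation}
Observe that
\begin{equation}\label{gh}
\Lambda_i=g_i(g_i-h_i),\qquad g_i=2\sqrt{p_0p_i},\quad h_i=2\sum_j\sqrt{p_jp_{ij}}.
\end{equation}
For a probability vector we have $g_i+h_i\le1$, and so
\begin{equation}\label{eighth}
\Lambda_i\ge g_i(2g_i-1)\ge-\tfrac18,\qquad \Lambda_0\ge p_0(2p_0-1)\ge-\tfrac18 .
\end{equation}

For a point $t$ with positive coordinates and a factor $i$ we use the notation
\[
\mu=\mu_i(t),\qquad q=q_i=1-\mu,\qquad d=d_i=2q-1,\qquad L=L(t),\qquad U=L(t|_{t_i=0}).
\]

\begin{lemma}\label{stat}
If $t$ has positive coordinates and $\|L(t)\|^2=\Gamma$, then $q^2\,U^TL=d\,\Gamma$. If in addition $U^TL\le\Gamma(q^2+\frac25\mu q)$, then $q<0.568$.
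\end{lemma}

\begin{proof}
The vector $P^2L$ is affine in $t_i$ and equals $(qP)^2U$ at $t_i=0$. Hence $t_i\,\partial L/\partial t_i=dL-q^2U$, and at a maximiser this vector is orthogonal to $L$. Under the additional assumption $2q-1\le q^4+\frac25(1-q)q^3$, that is,
\[
(1-q)(3q^3+5q^2+5q-5)\le0 .
\]
The first factor is positive. The second is increasing in $q$ and positive at $q=0.568$.
\end{proof}

\subsection{Estimates for the complete three-factor model}

In this subsection $t$ is an arbitrary point with positive coordinates, and by symmetry we take $i=3$. Write $(p_0,p_1,p_2,p_{12})=q\,(u,v_1,v_2,w)$, $s=v_1+v_2$ and $c=\sqrt{uv_1v_2w}$, so that $u+s+w=1$. By (R) and \eqref{Ltwo} the only possibly non-zero components of $U$ are
\[
U_{12}=4(\sqrt{uw}+\sqrt{v_1v_2})^2,\qquad U_j=4(uv_j-c)=g_j(g_j-h_j),\qquad U_0=u(2u-1)+2c,
\]
where $g_j=2\sqrt{uv_j}$ and $h_j=2\sqrt{v_{3-j}w}$ for $j=1,2$.

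\begin{lemma}\label{lone}
$\sum_F|U_F|\le29/20$.
\end{lemma}

\begin{proof}
Let $T=U_{12}+U_1+U_2=4u(1-u)+4v_1v_2\le4u(1-u)+s^2$. Using $2c\le s\sqrt{uw}\le s(2w+u/8)$ and $s^2+2sw\le(1-u)^2$ we get
\[
T-U_0\le1+3u-5u^2\le\tfrac{29}{20},\qquad T+U_0\le1+\tfrac98u(1-u)\le\tfrac{41}{32}.
\]
This settles the case $U_1,U_2\ge0$. If $u\ge1/2$, then $U_0\ge0$ and $U_1^-+U_2^-\le(h_1^2+h_2^2)/4=sw\le1/16$. The sum is then at most $\frac{41}{32}+\frac18<\frac{29}{20}$.

Finally let $u<1/2$ and, say, $U_2<0$. Then $|U_0|,|U_2|\le1/8$ by \eqref{eighth} and $c\le1/16$. For $j=1,2$ we have the identity
\[
1-U_{12}=(g_j-h_j)^2+\big(2(u+v_{3-j})-1\big)^2 .
\]
With $\sigma=\sqrt{1-U_{12}}$ it gives $|g_1-h_1|\le\sigma$ and $g_1\le u+v_1\le(1+\sigma)/2$. Thus $U_{12}+|U_1|\le1+\sigma(1-\sigma)/2\le9/8$, and the sum is at most $11/8$.
\end{proof}

\begin{lemma}\label{far}
$U^TL\le q^2\|U\|^2+\frac25\mu q$.
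\end{lemma}

\begin{proof}
We first bound $\Lambda_F(\lambda)$. The vector $\lambda$ gives mass $1/2$ to the subsets of each pair. The quantities in \eqref{gh}, evaluated at $\lambda$, therefore satisfy $g\le\lambda_0+\lambda_j\le1/2$ and $h\le1-2(\lambda_0+\lambda_j)\le1-2g$. Next put $\ell=\lambda_0(1-2\lambda_0)\in[0,1/8]$. The inequality of arithmetic and geometric means gives
\[
2\sum_{i<j}c_{ij}(\lambda)\le6\sqrt{\lambda_0(1-2\lambda_0)^3/216}\le\sqrt{\ell/6}\le \ell+\tfrac1{24}.
\]
Consequently
\begin{equation}\label{range}
-\tfrac1{12}\le\Lambda_j(\lambda)\le\tfrac14,\qquad-\tfrac18\le\Lambda_0(\lambda)\le\tfrac1{24}.
\end{equation}
As a function of $t_3$ alone, $\kappa$ is proportional to $4\mu q$, and it never exceeds $1$. Hence $\kappa\le4\mu q$.

For $F\subset\{1,2\}$ define $R_F$ by $L_F=q^2U_F+\mu qR_F$. By \eqref{Lthree} we have $R_{12}\le0$ and
\[
\mu qR_j=-4c_{j3}-\kappa\Lambda_j(\lambda),\qquad
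\mu qR_0=-\mu qu+2(c_{13}+c_{23})-\kappa\Lambda_0(\lambda).
\]
Since $p_3+p_{13}+p_{23}\le\mu$, we have $4c_{j3}\le\mu qg_j$ and, by the Cauchy-Schwarz inequality, $2(c_{13}+c_{23})\le\mu q\sqrt{us}$. With \eqref{range} this yields
\[
-1-g_j\le R_j\le\tfrac13,\qquad
-u-\tfrac16\le R_0\le\tfrac12-u+\sqrt{us}\le\min\{1-u,\tfrac34\}.
\]
We have to show $\sum_FU_FR_F\le2/5$. If $U_j<0$, then $g_j<h_j$ and so $g_j<1/2$. It therefore suffices to bound
\[
\Sigma=U_0R_0+\sum_{j=1}^2\big(\tfrac13U_j^++\tfrac32U_j^-\big).
\]
Put $r=R_0^+\le3/4$ and $\Psi=2rc+\sum_j(\frac13U_j^++\frac32U_j^-)$. Up to interchanging the indices,
\[
\Psi-\tfrac43us=
\begin{cases}
(2r-\frac83)c & \text{if } U_1,U_2\ge0,\\
(\frac{14}3+2r)c-\frac{22}3uv_2 & \text{if } U_1\ge0>U_2,\\
(12+2r)c-\frac{22}3us & \text{if } U_1,U_2<0.
\end{cases}
\]
The first expression is non-positive. To the others we apply $C\sqrt{XY}-\frac{22}3X\le\frac3{88}C^2Y$, using $c=\sqrt{uv_2\cdot v_1w}$ and $2c\le\sqrt{us\cdot sw}$, respectively. As $\frac{14}3+2r\le6+r$, we obtain in all cases
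\[
\Psi\le s\big(\tfrac43u+\beta w\big),\qquad \beta=\tfrac3{88}(6+r)^2<\tfrac85 .
\]
We now distinguish three cases.
\begin{itemize}
\item[(i)] $R_0\le0$. Then $\beta<4/3$ and $\Psi\le\frac43s(1-s)\le\frac13$. Moreover $U_0R_0\le u(1-2u)^+(u+\frac16)\le\frac1{27}+\frac1{48}<\frac1{15}$, so $\Sigma<2/5$.
\item[(ii)] $R_0>0$ and $u\le1/2$. Then $\Sigma=ru(2u-1)+\Psi\le\frac85s(1-s)\le2/5$.
\item[(iii)] $R_0>0$ and $u>1/2$. Here $\frac85sw\le(s+w)(\frac1{15}s+\frac75w)\le u(\frac1{15}s+\frac75w)$, and so $\Psi\le\frac75u(1-u)$. With $r\le1-u$ we get $\Sigma\le u(1-u)(2u+\frac25)\le\frac8{27}+\frac1{10}<2/5$.
\end{itemize}
This proves the lemma.
\end{proof}

\begin{lemma}\label{near}
Let $\delta=\max_i|d_i|$. Then $|L_F|\le(2+\delta)\delta$ whenever $|F|\le2$.
\end{lemma}

\begin{proof}
Put $\tilde p=\sqrt\kappa\,\lambda$, $\bar p=(p+\tilde p)/2$ and $\varepsilon=p-\tilde p$, and write $[\Phi]=\Phi(p)-\Phi(\tilde p)$ for a function $\Phi$. The $\Lambda_F$ are homogeneous of degree two, so $L_F=[\Lambda_F]$. Also $[p_Ap_B]=\bar p_A\varepsilon_B+\bar p_B\varepsilon_A$. The mass which $\bar p$ gives to the subsets of any pair is at most $b=(2+\delta)/4$, and we have to prove $|L_F|\le4b\delta$.

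By the definition of $\kappa$,
\[
\rho_A:=\frac{p_A}{\tilde p_A}=\prod_{i\in A}\Big(\frac{t_i}{\tau_{123,i}}\Big)^{1/2}\prod_{i\notin A}\Big(\frac{t_i}{\tau_{123,i}}\Big)^{-1/2}.
\]
Call a set even or odd according to its size, and put $e_A=\varepsilon_A-\varepsilon_{A^c}$ for even $A$. Since $\rho_A\rho_{A^c}=1$, the numbers $\varepsilon_A$, $-\varepsilon_{A^c}$ and $e_A$ all have the sign of $\rho_A-1$. Since the product of the $\rho_A$ over the four even sets is $1$, both $x=\max e_A$ and $y=-\min e_A$ are non-negative.

The vector $\tilde p$ gives equal mass to the sets which contain a given factor and to those which do not. Therefore $d_3=e_0+e_{12}-e_{13}-e_{23}$, and similarly for $d_1$ and $d_2$. Every difference of two of the $e_A$ is thus of the form $(\pm d_i\pm d_j)/2$. We conclude that
\begin{equation}\label{box}
x+y\le\delta,\qquad \varepsilon_A\in[-y,x]\ \ (A\text{ even}),\qquad \varepsilon_A\in[-x,y]\ \ (A\text{ odd}).
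\end{equation}

\emph{Pairs.} Fix $ij$ and let $\alpha=\bar p_0+\bar p_{ij}$ and $\alpha'=\bar p_i+\bar p_j$, so that $\alpha+\alpha'\le b$. Because $\rho_0\rho_{ij}=\rho_i\rho_j$, the products $p_0p_{ij}$ and $p_ip_j$ change by the same factor between $\tilde p$ and $p$. With $X=|[p_0p_{ij}]|$ and $Y=|[p_ip_j]|$ this gives $|L_{ij}|=4(\sqrt X+\sqrt Y)^2$ and $|[c_{ij}]|=\sqrt{XY}$. The two differences have the same sign. By \eqref{box}, either $X\le\alpha x$ and $Y\le\alpha'y$, or $X\le\alpha y$ and $Y\le\alpha'x$. The Cauchy-Schwarz inequality now gives $|L_{ij}|\le4b\delta$, and we also have
\begin{equation}\label{cbound}
|[c_{ij}]|\le\sqrt{\alpha\alpha'xy}.
\end{equation}

\emph{Singletons.} By \eqref{box}, $|[p_0p_i]|\le\max\{\alpha'x+\alpha y,\ \alpha'y+\alpha x\}$. Together with \eqref{cbound} and the Cauchy-Schwarz inequality this shows $|[p_0p_i]|+2|[c_{ij}]|\le b\delta$. Averaging over the two choices of $j$ yields $|L_i|\le4b\delta$.

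\emph{The empty set.} Let $N=\sum_{|A|=1,2}p_A$, and let $\bar N$ be the same sum for $\bar p$. As $[p_0p_{123}]=0$,
\[
L_0=\varepsilon_0(2\bar p_0-\bar N)-\bar p_0[N]+2\sum_{i<j}[c_{ij}].
\]
Here $|\varepsilon_0|\le|e_0|$ and $|[N]|\le|e_{12}|+|e_{13}|+|e_{23}|$. From $0\le\bar N\le2b-\bar p_0$ we get $|2\bar p_0-\bar N|\le\max\{2\bar p_0,\,2b-3\bar p_0\}$. If $\bar p_0\le b/2$, we use $|[c_{ij}]|\le b\delta/4$ and obtain
\[
|L_0|\le\max\{5\bar p_0,2b\}\,\delta+\tfrac32b\delta\le4b\delta .
\]
If $\bar p_0>b/2$, then $\alpha\alpha'\le\bar p_0(b-\bar p_0)$ for every pair. Put $x'=\max\{x,y\}$ and $y'=\min\{x,y\}$. The four numbers $|e_A|$ have sum at most $3x'+y'$, so
\begin{align*}
|L_0|&\le\bar p_0(4x'+y')+6\sqrt{\bar p_0(b-\bar p_0)x'y'}\\
&\le\bar p_0(4x'+y')+4(b-\bar p_0)x'+\tfrac94\bar p_0y'\le4b\delta,
\end{align*}
as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

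Let $t$ maximise $\|L\|^2$ and put $J=\{i:t_i>0\}$. We show that $J\in\HH$ and $t=\tau_J$. This proves \eqref{equiv} and uniqueness.

Suppose that $i,j\in J$ and $\{i,j\}\notin\HH$. Then $P$ and $P^2L$ are jointly affine in $(t_i,t_j)$. In the plane of these two coordinates, consider the line through $t$ on which $P$ is constant. Along it $L$ is affine and not constant, so $\|L\|^2$ is strictly convex. This is impossible at a maximiser. Thus all pairs in $J$ belong to $\HH$.

By (R) we may discard the factors outside $J$ and assume that all $k$ coordinates of $t$ are positive. The case $k=0$ is trivial, and by the assumption on $\HH$ four cases remain.

\medskip\noindent
\textbf{(1) $k=1$.} By \eqref{Ltwo}, $\|L\|^2=q^2d^2+(1-d^2)^2\le1-d^2(1-q^2)$. Since $\Gamma\ge1$ and $q<1$, we get $d=0$.

\medskip\noindent
\textbf{(2) The complete model with $k=3$.} Suppose that $\delta>0$ and choose $i$ with $|d_i|=\delta$. Lemmas \ref{stat}, \ref{lone} and \ref{near} give $\delta\le\delta\Gamma=q^2|U^TL|\le\frac{29}{20}q^2(2+\delta)\delta$, that is,
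\begin{equation}\label{contra}
\tfrac{29}{20}\,q^2(2+\delta)\ge1 .
\end{equation}
If $d_i=-\delta$, then $q^2(2+\delta)=(1-\delta)^2(2+\delta)/4\le1/2$, which contradicts \eqref{contra}. If $d_i=\delta$, we use Lemma \ref{far} together with $\|U\|^2\le\Gamma$ and $1\le\Gamma$. Lemma \ref{stat} then gives $q<0.568$ and $\delta<0.136$. Since
\[
\tfrac{29}{20}\cdot0.568^2\cdot2.136=0.9992\ldots<1,
\]
this also contradicts \eqref{contra}. Hence $\delta=0$, and $t=\tau_{123}$ by Lemma \ref{nodes}.

\medskip\noindent
\textbf{(3) The complete model with $k=2$.} By (P) and case (1), the point $(t_1,t_2,1)$ is a maximiser for the complete three-factor model with polynomial $P(t_1,t_2)(1+t_3)$. Case (2) gives $t=\tau_{12}$.

\medskip\noindent
\textbf{(4) Order two and $k\ge3$.} We show that this case cannot occur. Fix $i$ and write $L_F=q^2U_F+\mu qR_F$ for the sets $F$ with $i\notin F$. By \eqref{Ltwo} we have $R_F=0$ for pairs, $\mu qR_j=-4c_{ij}$ and $\mu qR_0=-\mu p_0+2\sum_jc_{ij}$. With $u=p_0/q$ the Cauchy-Schwarz inequality gives $2\sum_jc_{ij}\le\mu q\sqrt{u(1-u)}$. Therefore
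\[
R_j\le0,\qquad \sum_j|R_j|\le1,\qquad -1\le R_0\le\tfrac14 .
\]
By \eqref{eighth} and $U_0\le\Gamma$ we get $\sum_FU_FR_F\le\Gamma/4+1/8\le2\Gamma/5$. Lemma \ref{stat} now shows that $q_i<0.568$ for every $i$. As $\sum_i\mu_i\le2$, it follows that $k\le4$.

Each non-empty $F\in\HH$ misses some factor $l$, so $L_F\le(\sum_{A\subset F}p_A)^2\le q_l^2<1/3$. Furthermore
\[
\sum_{F\ne\emptyset}L_F=4p_0(1-p_0)+4\sum_{i<j}p_ip_j\le4p_0(1-p_0)+2(1-p_0)^2\le2 .
\]
At most four of these $L_F$ are negative, and they are at least $-1/8$. Hence $\sum_{F\ne\emptyset}L_F^2\le\frac13\cdot\frac52+\frac1{16}<0.9$.

Finally let $s=\sum_{i=1}^kp_i$. Then $2\sum_{i<j}c_{ij}\le2(p_0\sum_{i<j}p_{ij})^{1/2}\,s/\sqrt2\le s(1-s)/\sqrt2<0.18$. As $p_0<0.568$, we obtain $-1/8\le L_0<0.26$. Thus $\Gamma<0.9+0.26^2<1$, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}\label{sec54}

By (R) it suffices to violate \eqref{equiv} in the complete four-factor model. Let $E_j$ be the $j$th elementary symmetric polynomial in $t_1,\dots,t_4$, and for $\epsilon>0$ let
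\[
P=1+E_2+\epsilon(E_1+E_3+E_4).
\]
The inequality of arithmetic and geometric means gives $P\ge6\sqrt{t_1t_2t_3t_4}$, and $P\ge4\sqrt{t^F}$ for every triple $F$. Hence $\varphi_{1234}\ge36\,t_1t_2t_3t_4/P^2$ and $\varphi_F\ge16\,t^F/P^2$.

By symmetry $\tau_{1234}=(\sigma,\sigma,\sigma,\sigma)$, where $\sigma$ minimises $\sigma^{-2}+6+\epsilon(4/\sigma+4\sigma+\sigma^2)$. As $\epsilon\to0$ the minimum tends to $6$, so $\sigma\to\infty$. The interpolation conditions show that $L_{1234}=\varphi_{1234}$, and that $L_F=\varphi_F\cdot(1-t_l/\sigma)$ if $F$ is the triple omitting $l$. At $t=(\sqrt3,\sqrt3,\sqrt3,\sqrt3)$ we have $P\to19$, and therefore
\[
\liminf_{\epsilon\to0}\|L(t)\|^2\ge\frac{324^2+4\cdot16^2\cdot27}{19^4}=\frac{132624}{130321}>1 .
\]
Thus \eqref{equiv} fails for some positive vector $a$.

The points $\tau_F$ depend continuously on $a$, so the set of such vectors is open. It is also invariant under the rescaling $a_F\mapsto s^{|F|}a_F$ with $s>0$. The positive parameters $\theta_F=s^{|F|}a_F$ lead to the coefficients $s^{|F|}(a_F+O(s))$ in the variable $t$, and these lie in the set for small $s$. \hfill$\Box$

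\subsection{Proof of Theorem \ref{thm3}}

For a function $\pi:[0,\infty)^k\to[0,\infty)$ and $F\subset\{1,\dots,k\}$ define the capacity
\[
\cp_F(\pi)=\inf\big\{\pi(z)/\sqrt{z^F}\ :\ z_i>0\ (i\in F),\ z_i=0\ (i\notin F)\big\}.
\]

\begin{lemma}\label{cap}
If $\pi$ is concave in each variable separately, then for all $t$ with positive coordinates
\[
\sum_{F\subset\{1,\dots,k\}}\omega^{|F|}\cp_F(\pi)^4\,(t^F)^2\le\pi(t)^4 .
\]
\end{lemma}

\begin{proof}
Let $k=1$, and let $A+Bz/t$ be a supporting line of $\pi$ at $t$. Then $A,B\ge0$, $A+B=\pi(t)$, $\cp_\emptyset(\pi)\le A$ and $\cp_{\{1\}}(\pi)\le2\sqrt{AB/t}$. It remains to check $A^4+16\omega A^2B^2\le(A+B)^4$. This is clear if $AB=0$. Otherwise put $x=B/A$ and use $x^2\ge1.68x-0.7056$ to get
\[
\frac{(1+x)^4-1}{x^2}=\frac4x+6+4x+x^2\ge2\sqrt{22.72}+5.2944>14.8274>16\omega .
\]

For $k>1$ write $t=(t',t_k)$, $\pi_0(t')=\pi(t',0)$ and $\pi_1(t')=\inf_{z>0}\pi(t',z)/\sqrt z$. Both functions are non-negative and separately concave, since an infimum of concave functions is concave. For $k\notin F$ we have $\cp_F(\pi)=\cp_F(\pi_0)$ and $\cp_{F\cup\{k\}}(\pi)=\cp_F(\pi_1)$. By induction the sum is at most $\pi_0(t')^4+\omega t_k^2\pi_1(t')^4$, and by the case $k=1$ this is at most $\pi(t)^4$.
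\end{proof}

\noindent\textbf{(1)} Lemma \ref{nodes} shows that $\varphi_F(t)=\cp_F(P)^2\,t^F/P(t)^2$. Applying Lemma \ref{cap} to $P$ and using continuity, we obtain
\begin{equation}\label{weighted}
\sum_{F\in\HH}\omega^{|F|}\varphi_F(t)^2\le1\qquad\text{for all }t\in\TT .
\end{equation}
Let $\tilde M(\xi)$ be the information matrix for the regression functions $\varphi_F$. By triangularity, $\det\tilde M(\xi^*)=m^{-m}$. For any design $\xi$, Hadamard's inequality, the inequality of arithmetic and geometric means and \eqref{weighted} give
\[
\det\tilde M(\xi)\le\prod_{F\in\HH}\int\varphi_F^2\,d\xi
\le\omega^{-m\bar r}\Big(\frac1m\sum_{F\in\HH}\omega^{|F|}\int\varphi_F^2\,d\xi\Big)^m\le\omega^{-m\bar r}m^{-m}.
\]
Hence $\eff(\xi^*)\ge\omega^{\bar r}$.

Any $m$ vertices of a cube span at most $\frac m2\log_2m$ edges [see \cite{hart}], and the hierarchical family $\HH$ spans exactly $\sum_F|F|$ edges. Thus $\bar r\le\frac12\log_2m$. The second inequality follows because $\frac12\log_2(1/\omega)<0.055$.

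\medskip\noindent
\textbf{(2)} Fix a polynomial from Section \ref{sec54} for which $\xi^*$ is not optimal, and a design $\xi'$ with $\zeta=(\det M(\xi^*,a)/\det M(\xi',a))^{1/16}<1$. The product of $n$ copies of this polynomial in disjoint variables defines a complete model with $m=16^n$. By (P) its half-velocity design is the $n$-fold product of $\xi^*$. Information matrices of product designs are Kronecker products. Comparison with the $n$-fold product of $\xi'$ therefore shows that the efficiency is at most $\zeta^n=m^{-\nu}$, where $\nu=\log_{16}(1/\zeta)>0$. \hfill$\Box$

\end{document}
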